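# A Contraction Method with Subquadratic Memory for Ill-Conditioned Smooth Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a randomized variable metric method for minimizing a convex function of $n$ variables with Lipschitz continuous Hessian, given an oracle for its values. Its number of queries and its running time are polynomial in $n$ and $\log(1/\varepsilon)$, and it uses $n^{3/2}$ bits of memory up to logarithmic factors. The condition number and the smoothness constants enter only through their logarithms. The matrix defining the metric is never stored. It is recomputed from derivatives taken on a few random affine subspaces of dimension about $\sqrt n$. The result extends to the variational inequalities of equally smooth convex-concave functions on products of balls. The degree of the polynomial is very large, and neither nonsmooth functions nor general monotone mappings are covered.

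**Key Words.** Convex minimization, Variational inequality, Contraction method, Variable metric, Memory.

**AMS Classification.** 90C25, 90C33, 90C60, 65K05.

## 1. Introduction

For a closed convex set $\Omega\subset R^n$ and a monotone mapping $F$, consider the variational inequality

$$u^*\in\Omega,\qquad F(u^*)^T(u-u^*)\ge0,\qquad\forall u\in\Omega. \tag{1}$$

Two main examples are convex minimization, where $F=\nabla f$, and convex-concave saddle point problems.

The projection and contraction methods of He [5] reduce the distance to a solution in a norm $\|u\|_G=(u^TGu)^{1/2}$. With $G=I$ they store a few vectors, but they can be very slow on ill-conditioned problems. That paper ends by proposing other choices of $G$ as a remedy. Cutting plane methods [14] show that a changing metric reduces the dependence on conditioning to a logarithm. However, they store about $n^2$ numbers. Woodworth and Srebro [15] asked how many queries are needed with less memory. To our knowledge, every earlier method with polynomially many queries in $n$ and $\log(1/\varepsilon)$ needs essentially quadratic memory, even for smooth convex functions.

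Our aim is to show that for smooth convex functions one can use a good matrix $G$ without storing it. The main result is Theorem 2, and Corollary 1 treats constraints and saddle points. Earlier work is compared in Section 5.

Throughout, $b\ge\log_2n$ is a given integer. The function $f$ is twice differentiable on $\{\|u\|\le3\}$ and satisfies there

$$\nabla^2f\succeq2^{-b}I,\qquad |f|,\ \|\nabla f\|,\ \|\nabla^2f\|\le2^b,\qquad\|\nabla^2f(u)-\nabla^2f(v)\|\le2^b\|u-v\|. \tag{2}$$

Its minimizer $u^*$ lies in the Euclidean unit ball $B$, and $f^*=f(u^*)$. The condition number may thus be as large as $4^b$. Given a rational point $u$ and an integer $j$, the oracle returns $f(u)$ with error at most $2^{-j}$. Memory is counted in bits and includes all workspace. Random bits can be read again only if they have been stored.

We write $\nu=n+b$. By increasing $b$ we may assume that $\nu$ exceeds any fixed constant. A quantity is *negligible* if it is $O(\nu^{-C})$ for every constant $C$. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$. The letter $\gamma$ denotes a standard Gaussian vector in $R^n$.

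## 2. Some Basic Procedures

We add $2^{b+2}(\|u\|-1)_+^3$ to $f$ and keep the name $f$. This does not change $u^*$, and the upper bounds in (2) remain $2^{O(b)}$. Put

$$K(\lambda)=\{u:f(u)\le\lambda\},\qquad\lambda_0=2^b+1.$$

Then $B\subset K(\lambda_0)\subset2B$. Every level used below satisfies $f^*+2^{-O(b)}\le\lambda\le\lambda_0$, so $K(\lambda)$ contains a ball of radius $2^{-O(b)}$.

A number, vector or matrix determined by $f$ and the stored data is called *available* if the following holds. For every constant $C$, any prescribed entry can be computed with error and failure probability at most $2^{-Cb}$, using $\nu^{O(1)}$ operations and $O(nb)$ bits of workspace. The constant $C$ may affect constant factors, but not the exponent of $\nu$.

By (2) and finite differences, $\nabla f$ and $\nabla^2f$ are available at available points of $2B$. A product of two available matrices of norm $2^{O(b)}$ is available, since entries can be recomputed whenever they are needed. Each such nesting raises the exponent of $\nu$, so only a bounded depth of nesting is allowed.

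**Lemma 1.** *Let $G$ be an available symmetric positive definite matrix with $\|G\|,\|G^{-1}\|\le2^{O(b)}$. Then $G^{-1}$, the Cholesky factor of $G$, and the inverse of that factor are available.*

*Proof.* Let $\delta=2^{-C'b}$ with $C'$ large. Draw and keep one random shift $\xi\in[0,\delta)$, and replace $G_{ij}$ by $\delta\lfloor(G_{ij}+\xi)/\delta\rfloor$. Except with probability $O(n^2\delta)$, no entry is within $\delta^2$ of a jump of this rounding. Every sufficiently accurate recomputation then gives the same result. The rounding changes the required matrices by at most $2^{O(b)}\delta$. It therefore suffices to treat a fixed integer matrix with $O(b)$-bit entries.

Let $M$ be a square submatrix and let $\ell>n$ be a prime. The numbers $\operatorname{tr}M^j$, $j\le n$, can be computed modulo $\ell$ by applying $M$ repeatedly to one coordinate vector at a time. Newton's identities then give $\det M$ modulo $\ell$. This takes $O(n\log\ell)$ bits.

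The integer $\det M$ has $O(nb)$ bits. It can be recovered in that much space by Chinese remaindering, taking primes of polynomial size one at a time. Each required entry is a quotient of minors and square roots of minors. □

We use affine coordinates $u=c+Ax$, with $c$ stored and $A$ available. They form a *frame of ratio $R$* for $K=K(\lambda)$ if $B\subset K\subset RB$ in these coordinates. When $R=\nu^{O(1)}$, this implies $\|A\|,\|A^{-1}\|\le2^{O(b)}$. In the next three lemmas, norms and projections refer to the coordinates $x$.

**Lemma 2.** *Suppose that $K=K(\lambda)$ contains a ball of radius $\nu^{-O(1)}$, has diameter $\nu^{O(1)}$, and contains a known point. Let $\Delta=K-K$, with projection $P_\Delta$. With $\nu^{O(1)}$ operations and $O(nb)$ bits one can find*

*(a) a point $\hat u$ with $f(\hat u)-f^*\le(\lambda-f^*)/3$;*

*(b) for given $y$ with $\|y\|\le\nu^{O(1)}$, points $a,a'\in K$ such that $a-a'$ approximates $P_\Delta(y)$ to any prescribed accuracy $\nu^{-O(1)}$.*

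*Proof.* We use the classical relaxation argument [12]. Let a convex set $X$ contain a ball with center $z$ and radius $2r$. A unit vector $d$ separating $x$ from $X$ satisfies $d^T(x-z)\ge2r$. Already $d^T(x-z)\ge r$ gives the contraction

$$\|x-rd-z\|^2\le\|x-z\|^2-r^2. \tag{3}$$

Hence the iteration $x:=x-rd$ meets $X$ within $\|x^0-z\|^2/r^2$ steps. The spare margin absorbs rounding errors. It also allows us to treat points whose value is within $2^{-Cb}$ of $\lambda$ as lying outside $K$. Points with $\|u\|\ge2$ in the original coordinates are separated without a query.

For (a), take $X=K(f^*+(\lambda-f^*)/4)$, which contains $(3u^*+K)/4$. Use normalized gradients of $f$ and retain the best iterate.

For (b), take

$$X=\{(a,a')\in K\times K:\ \|a-a'-y\|\le\operatorname{dist}(y,\Delta)+\eta\}.$$

This set contains a copy of $K\times K$ scaled by $\eta/(2\operatorname{diam}K)$. Separate by a gradient of $f$ if $a$ or $a'$ is outside $K$, and by a subgradient of $\|a-a'-y\|$ otherwise. Retain the best feasible pair. Every $w\in\Delta$ satisfies

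$$\|w-P_\Delta(y)\|^2\le\|w-y\|^2-\operatorname{dist}(y,\Delta)^2,$$

so an inverse polynomial $\eta$ is sufficient. □

The next lemma turns any polynomial ratio into one fixed polynomial ratio. It will keep losses from accumulating.

**Lemma 3.** *Suppose that, in addition to the assumptions of Lemma 2, $B\subset\Delta\subset RB$ with known $R=\nu^{O(1)}$. With probability $1-O(\nu^{-2})$ one can construct a frame of ratio $\nu^5$ for $K$, using $\nu^{O(1)}$ operations and $O(nb)$ further bits.*

*Proof.* Put $s=\sqrt R$, $y=s\gamma$, and

$$T=s^{-1}E[P_\Delta(y)\gamma^T]=E[\nabla P_\Delta(y)].$$

The second equality is Gaussian integration by parts. A projection is the nonexpansive gradient of a convex function, so $T$ is symmetric and $0\preceq T\preceq I$.

Let $e$ be a unit vector. Since $\Delta$ is convex and symmetric, $sTe=E[P_\Delta(y)\,\gamma^Te]$ belongs to $\Delta$. Therefore

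$$(I+sT)B\subset2\Delta. \tag{4}$$

For $z\in\Delta$, the projection inequality applied to $\pm z$ gives

$$|(y-P_\Delta(y))^Tz|\le(y-P_\Delta(y))^TP_\Delta(y)\le\|y\|^2/4.$$

Consequently $|z^T(I-T)e|\le(s/4)E[\|\gamma\|^2|\gamma^Te|]\le sn$. Since $(1+st)^{-1}\le1-t+1/s$ on $[0,1]$, we obtain

$$\|(I+sT)^{-1}z\|\le\|(I-T)z\|+\|z\|/s\le(n+1)\sqrt R. \tag{5}$$

Round $T$ to a matrix $T'$ as in Lemma 1, now with mesh $\delta=1/(2ns)$ and a stored shift. With probability $1-O(\nu^{-2})$, all entries are at least $\delta/(n\nu)^2$ away from a jump. Then $T'$ is available. Indeed, an entry of $T$ can be estimated to this accuracy by Lemma 2(b) and polynomially many samples, and a majority among $O(b)$ rounded estimates has the required failure probability.

Since $\|s(T'-T)\|\le1/2$, (4) and (5) show that $A'=(I+sT')/3$ satisfies

$$A'B\subset\Delta\subset12n\sqrt R\,A'B.$$

Change coordinates by $A'$ and repeat. After $j$ repetitions the ratio is at most $144n^2R^{2^{-j}}$. A bounded number of repetitions thus gives $B\subset\Delta\subset144n^2\nu B$.

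It remains to find a center. For each coordinate vector $e_i$, use Lemma 2(b) to find $a_i,a_i'\in K$ with $\|a_i-a_i'-e_i\|\le1/(2\sqrt n)$. Accumulate $c=\sum_i(a_i+a_i')/(2n)$. By convexity,

$$c+\frac1{2n}\sum_i\theta_i(a_i-a_i')\in K\qquad\text{whenever all }|\theta_i|\le1.$$

The matrix with columns $a_i-a_i'$ has singular values at least $1/2$. Thus $c+B/(5n)\subset K$ even after $c$ is rounded. Also $K-c\subset\Delta$, so the resulting ratio is at most $720n^3\nu\le\nu^5$. □

Fix a frame of ratio $\nu^5$ for $K$, with center $c$. The function $f$ may be extremely steep near $\partial K$. We therefore work with a smoothed gauge of $K$:

$$\varphi_0(u)=\inf\{t>0:c+(u-c)/t\in K\},\qquad\varphi=(1+\varphi_0^4)^{1/4}. \tag{6}$$

The function $\varphi$ is convex, and in the frame it satisfies

$$\|\nabla\varphi(x)\|\le1,\qquad\nu^{-5}\|x\|\le\varphi(x)\le1+\|x\|. \tag{7}$$

A ball of radius $2^{-O(b)}$ about $c$ lies in $K$, so strong convexity gives $\lambda-f(c)\ge2^{-O(b)}$. On $\partial K$ we have $\nabla f(u)^T(u-c)\ge\lambda-f(c)$. By the implicit function theorem and the homogeneity of $\varphi_0$, the Hessian of $\varphi$ is bounded and Lipschitz with constants $2^{O(b)}$.

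Bisection and finite differences therefore make $\varphi$, $\nabla\varphi$ and $\nabla^2\varphi$ available at available points of norm $2^{O(b)}$. In the original coordinates, this computation uses only $c$, $\lambda$ and the oracle. It does not use the matrix of the frame.

**Lemma 4.** *Let $\beta=\nu^{-15}$. With probability $1-O(\nu^{-2})$, using $\nu^{O(1)}$ operations and $O(nb)$ bits, one can find $x_0$ with $\|x_0\|\le\nu^{O(1)}$ and*

$$E[\nabla\varphi(x_0+\gamma)\nabla\varphi(x_0+\gamma)^T]\succeq\beta^2I. \tag{8}$$

*Proof.* Put $\Phi(x)=E\varphi(x+\gamma)$. Draw $h$ uniformly from $[-a,a]^n$, where $a=1/(2\nu^5\sqrt n)$, and let $x(h)$ minimize

$$\Phi(x)+\beta\|x\|^2-h^Tx. \tag{9}$$

Comparison with $x=0$, using $\Phi\ge\varphi$ and (7), gives $\|x(h)\|\le4\nu^5\sqrt n$. Integrating $\partial x_i/\partial h_i$ over $h_i$, we find

$$E\operatorname{tr}\big(\nabla^2\Phi(x(h))+2\beta I\big)^{-1}=\sum_iE\frac{\partial x_i}{\partial h_i}\le8\nu^{10}n^2.$$

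With probability at least $1-\nu^{-2}$ this trace is at most $1/(4\beta)$. In that case $\nabla^2\Phi(x(h))\succeq2\beta I$.

By Gaussian integration by parts and (7), $\nabla^2\Phi$ is bounded by $1$ and is $2$-Lipschitz. Apply stochastic gradient descent to (9), with a step $\tau\le1/2$ and the estimator $\nabla\varphi(x+\gamma)$ of $\nabla\Phi(x)$. Its mean square error satisfies $e_{j+1}\le(1-2\beta\tau)e_j+\tau^2$, and this contraction absorbs rounding errors. With inverse polynomial $\tau$, polynomially many steps give $\|x_0-x(h)\|\le\beta/2$ with probability at least $1-\nu^{-2}$.

Then $\nabla^2\Phi(x_0)\succeq\beta I$. Since $E[\nabla\varphi(x_0+\gamma)\gamma^T]=\nabla^2\Phi(x_0)$, Bessel's inequality yields (8). □

## 3. A Fundamental Inequality

By (8), gradients at random points near $x_0$ describe the frame up to a polynomial factor. Storing $n$ such points would take quadratic memory. In this section we show that the points can be confined to a few subspaces of dimension about $\sqrt n$, provided that Hessians are used as well.

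We work in the frame and, for now, in exact arithmetic. Write

$$g(z)=\nabla\varphi(x_0+z),\qquad J(z)=\nabla^2\varphi(x_0+z),\qquad M(z)=g(z)g(z)^T+\frac{J(z)}{1+\operatorname{tr}J(z)}.$$

Then $M(z)\succeq0$ and $\operatorname{tr}M(z)\le2$. Fix the parameters

$$p=2\lceil\ln^2\nu\rceil,\quad k=\lceil100\sqrt n\,p^3\rceil,\quad\sigma=\nu^{-36},\quad Z=\sigma^{-18},\quad m=\lceil4n\log_2Z\rceil.$$

Let $V$ be an $n\times k$ matrix of independent standard Gaussian entries. A *test point* for $V$ is drawn as follows. Choose a uniformly random orthonormal pair $t,t'\in R^k$, and put

$$\gamma=Vt,\qquad v=Vt',\qquad z(\theta)=(\cos\sigma)\gamma+\theta v,\qquad|\theta|\le\sin\sigma.$$

With probability $1/2$, return the endpoint $z(\sin\sigma)$. Otherwise return $z(\theta)$, where $\theta$ has density proportional to $1+v^TJ(z(\theta))v$.

This density has the increasing primitive $\theta+v^Tg(z(\theta))$, so it can be sampled by bisection. Its normalizing constant is at most $2+2\|v\|$. Given $V$, a test point is specified by $k$ numbers. Unconditionally, $\gamma$ and $v$ are independent standard Gaussian vectors.

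**Subspace Step** (input $H\succeq I$, output $H_+$).

Draw $V$, and draw $N$ uniformly from $\{0,\ldots,mZ-1\}$. Repeat the following $N$ times.

- Draw a test point $z$ and a uniform number $\xi\in[1,2]$.
- If $Z\operatorname{tr}(H^{-1}M(z))>\xi$, *accept* $z$ and set $H:=H+ZM(z)$.

We apply several such steps in succession, starting from $H=I$. Each acceptance at least doubles $\det H$. After $j$ acceptances we therefore have $2^j\le(1+2Zj/n)^n$. Hence at most $m$ points are accepted in all the steps together.

Regard a fresh test point $z$ as number $N+1$ in a run of length $mZ$. Since $N$ is uniform, it follows that

$$\Pr\{\operatorname{tr}(H_+^{-1}M(z))>2/Z\}\le1/Z. \tag{10}$$

Thus $H_+$ is adequate for most points on the subspace. We must prove that it also improves at points off the subspace.

We use two standard facts on Hermite expansions [6]. They hold for matrix-valued functions with the Frobenius norm, and $\|\cdot\|_{L^p}$ is understood in this sense.

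- If $x,y$ are standard Gaussian vectors with correlation $\rho$, and $\Gamma_q,D_q$ are the components of degree $q$ of $\Gamma,D$, then $E\langle\Gamma(x),D(y)\rangle=\sum_q\rho^qE\langle\Gamma_q(x),D_q(x)\rangle$.
- A function $X$ of pure Hermite degree $q$ satisfies $\|X\|_{L^p}\le p^{q/2}\|X\|_{L^2}$ for $p\ge2$.

Fix the input $H$ and define

$$W(x)=E[H_+^{-1}\mid Vt=x],\qquad D(x)=H^{1/2}W(x)H^{1/2}=\sum_qD_q(x). \tag{11}$$

These functions do not depend on the unit vector $t$, because the Subspace Step is invariant under rotations of $R^k$. Also $0\preceq W\preceq I$ and $0\preceq D\preceq I$. Put $\zeta(\alpha)=(\cos\alpha)\gamma+(\sin\alpha)v$.

**Lemma 5.** *The components $D_q$ of odd degree vanish, and the following hold.*

*(a) For $Y=\sum_{q\ge4}q\|D_q(\gamma)\|_F$, the expectation $E(Y-1)_+$ is negligible.*

*(b) Except with negligible probability,*

$$W(\zeta(\sigma))\preceq2W(\zeta(\alpha))+10\nu\sigma^2I\qquad\text{for almost every }\alpha\in[-\sigma,\sigma]. \tag{12}$$

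*Proof.* For every unit vector $t$,

$$\|D_q\|_{L^2}^2=E\langle H^{1/2}H_+^{-1}H^{1/2},D_q(Vt)\rangle.$$

Average over $t$ and apply the Cauchy–Schwarz inequality. The first matrix has Frobenius norm at most $\sqrt n$. For independent uniform unit vectors $t,t''$, the vectors $Vt,Vt''$ have correlation $t^Tt''$. Hence

$$\|D_q\|_{L^2}\le\sqrt{n\mu_q},\qquad\mu_q=E(t^Tt'')^q. \tag{13}$$

For odd $q$ we have $\mu_q=0$. For even $q$,

$$\mu_q=\prod_{j<q/2}\frac{2j+1}{k+2j}\le\min\{(q/k)^{q/2},\ (1+q/k)^{-(k-1)/2}\}.$$

Thus $\mu_q\le(p/k)^{p/2}$ for $p<q\le k^2$, and $\mu_q\le q^{-(k-1)/4}$ for $q>k^2$. It follows that $\sum_{q>p}q\|D_q\|_{L^2}$ is negligible. For $2\le q\le p$, the choice of $k$ gives

$$p^{q/2}\|D_q\|_{L^2}\le\sqrt n\,(100\sqrt n)^{-q/4}. \tag{14}$$

By (14), the part $Y_1$ of $Y$ with $q\le p$ has $L^p$ norm at most $1/10$. Therefore $E(Y_1-1)_+\le EY_1^p\le10^{-p}$. This proves (a).

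For (b), the process $D_q(\zeta(\alpha))$ has covariance $\|D_q\|_{L^2}^2\cos^q(\alpha-\alpha')$. Its second derivative in $\alpha$ has pure degree $q$ in $(\gamma,v)$ and has $L^2$ norm

$$\sqrt{3q^2-2q}\,\|D_q\|_{L^2}\le2q\|D_q\|_{L^2}.$$

Let $Y'(\alpha)$ be the sum over $q\ge2$ of the Frobenius norms of these derivatives. By (14), its part with $q\le p$ has $L^p$ norm at most $\nu/10$. As before, $E(Y'(\alpha)-\nu)_+$ is negligible. Hence, except with negligible probability,

$$\int_{-3\sigma}^{\sigma}Y'(\alpha)\,d\alpha\le5\nu\sigma.$$

Almost surely, the Hermite series represents $D(\zeta(\alpha))$ at $\alpha=\sigma$ and for almost every $\alpha$. Summing the second differences of its terms, we get

$$\|D(\zeta(\sigma))+D(\zeta(2\alpha-\sigma))-2D(\zeta(\alpha))\|\le2\sigma\cdot5\nu\sigma.$$

The same bound holds for $W$, because $H\succeq I$. Since $W(\zeta(2\alpha-\sigma))\succeq0$, inequality (12) follows. □

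Define the potential

$$\Pi(H)=E_\gamma[g(\gamma)^TH^{-1}g(\gamma)],$$

where $\gamma$ is independent of $H$.

**Theorem 1.** *For each of the successive Subspace Steps, conditionally on its input $H$,*

$$E\,\Pi(H_+)\le\tfrac12\Pi(H)+\nu^3\sigma. \tag{15}$$

*Proof.* The endpoints of the segment $z(\theta)$ are $x=\zeta(-\sigma)$ and $y=\zeta(\sigma)$. They are standard Gaussian vectors with correlation $\rho=\cos2\sigma$. We first show that

$$\Psi:=E[g(x)^TW(y)g(x)]=O(\nu^{5/2}\sigma^3). \tag{16}$$

All integrals below are over $|\theta|\le\sin\sigma$, and $J$ stands for $J(z(\theta))$. With $\alpha=\arctan(\theta/\cos\sigma)$, we have $z(\theta)=(\cos\sigma/\cos\alpha)\zeta(\alpha)$. Gaussian integration by parts and $\|g\|\le1$ give $E\operatorname{tr}J\le2\sqrt n$. Thus

$$E\int\operatorname{tr}J\,d\theta\le4\sigma\sqrt n. \tag{17}$$

Take $(\gamma,v)$ from a fresh test point for $V$. The endpoint $y$ is chosen with probability $1/2$, so (10) and (11) give

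$$E[g(y)^TW(y)g(y)]=E[g(y)^TH_+^{-1}g(y)]\le4/Z. \tag{18}$$

Let $U$ be the set of $\theta$ with $\operatorname{tr}(H_+^{-1}M(z(\theta)))>2/Z$. Let $\pi$ be its probability under the sampling density of $\theta$. By (10), $E\pi\le2/Z$. Therefore

$$E\int_Uv^TJv\,d\theta\le E[(2+2\|v\|)\pi]\le6\sqrt{n/Z}. \tag{19}$$

For fixed $\theta$ and given $z(\theta)$, the vector $v$ is Gaussian with covariance $(\cos^2\alpha)I$. Considering its component along a leading eigenvector of $J$, we see that

$$\Pr\{v^TJv<\eta^2\operatorname{tr}J/n\mid z(\theta)\}\le2\eta.$$

Take $\eta=Z^{-1/6}=\sigma^3$. By (17) and (19),

$$E\int_U\operatorname{tr}J\,d\theta\le\frac n{\eta^2}\,6\sqrt{n/Z}+8\eta\sigma\sqrt n=O(n^{3/2}\sigma^3).$$

On $U$ we have $\operatorname{tr}(H_+^{-1}J)\le\operatorname{tr}J$. Outside $U$ we have $\operatorname{tr}(H_+^{-1}J)\le2(1+\operatorname{tr}J)/Z$. Together with (11), this yields

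$$E\int\operatorname{tr}\big(W(\zeta(\alpha))J\big)\,d\theta=E\int\operatorname{tr}(H_+^{-1}J)\,d\theta=O(n^{3/2}\sigma^3). \tag{20}$$

Put $S=\int J\,d\theta\succeq0$. Then $g(y)-g(x)=Sv$ and $v^TSv\le2\|v\|$. Consequently

$$(Sv)^TW(y)(Sv)\le(v^TSv)\operatorname{tr}(W(y)S)\le2\|v\|\operatorname{tr}(W(y)S).$$

When $\|v\|\le\nu$ and (12) holds, it follows that

$$g(x)^TW(y)g(x)\le2g(y)^TW(y)g(y)+4\nu\int\Big[2\operatorname{tr}\big(W(\zeta(\alpha))J\big)+10\nu\sigma^2\operatorname{tr}J\Big]d\theta.$$

The remaining event has negligible probability, and the left side never exceeds $1$. Taking expectations and using (17), (18) and (20) proves (16).

Now put $\hat g=H^{-1/2}g$ and $c_q=E[\hat g(\gamma)^TD_q(\gamma)\hat g(\gamma)]$. Then

$$c_0=E\,\Pi(H_+),\qquad\Psi=\sum_q\rho^qc_q,\qquad\sum_qc_q=E[\hat g^TD\hat g]\ge0.$$

Subtracting $\rho^2\sum_qc_q$ from $\Psi$ removes the term of degree two:

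$$\Psi\ge(1-\rho^2)c_0+\sum_{q\ge4}(\rho^q-\rho^2)c_q.$$

We have $|\rho^q-\rho^2|\le(q/2)(1-\rho^2)$ and $1-\rho^2\ge\sigma^2$. Since $\|\hat g\|\le1$, we conclude that

$$c_0\le\frac\Psi{\sigma^2}+\frac12E[\|\hat g\|^2Y]\le\frac\Psi{\sigma^2}+\frac12\Pi(H)+\frac12E(Y-1)_+.$$

Lemma 5(a) and (16) give (15). □

The Hessians make $\Psi$ much smaller than $\sigma^2$, and this is what allows the term of degree two to be removed. By (13), the next term has size about $\sqrt n/k$, which explains the choice of $k$.

## 4. Methods for Ill-Conditioned Problems

Put $R_0=\nu^5\sqrt{5mZ}$. The method maintains a level $\lambda$, a center $c$, and a *record* from which a matrix $G$ is available, such that

$$\{u:\|u-c\|_G\le1\}\subset K(\lambda)\subset\{u:\|u-c\|_G\le R_0\}. \tag{21}$$

**Contraction Method with a Recomputed Metric.**

Start with $\lambda=\lambda_0$, $c=0$, $G=I$. Perform the following stage $11(b+1)$ times, and return the last $\hat u$.

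1. Use the Cholesky factor of $G$ to obtain a frame of ratio $R_0$. Find $\hat u$ by Lemma 2(a). Set $\lambda'=(\lambda+f(\hat u))/2$, rounded upward.
2. By Lemma 3, construct a frame $u=c'+Ax$ of ratio $\nu^5$ for $K(\lambda')$.
3. For the function $\varphi$ defined by $c'$ and $\lambda'$, find $x_0$ by Lemma 4. Starting from $H=I$, perform $\lceil\log_2(1/\sigma)\rceil$ Subspace Steps.
4. Form a new record. It contains $c'$, $\lambda'$, the point $c'+Ax_0$, and the matrix $AV$ of each Subspace Step. For each accepted point $z_i$, it contains the index of its step, its $k$ coefficients, and the weight $w_i=1/(1+\operatorname{tr}J(z_i))$. With $u_i=c'+Ax_0+Az_i$ and derivatives in the original coordinates, the record defines

$$G'=2Z\sum_i\big[\nabla\varphi(u_i)\nabla\varphi(u_i)^T+w_i\nabla^2\varphi(u_i)\big]. \tag{22}$$

5. Erase the old record and the frames. Continue with $\lambda'$, $c'$, $G'$.

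**Theorem 2.** *Let $f$ satisfy (2), with $\|u^*\|\le1$ and $b\ge\log_2n$. With probability at least $2/3$, the method returns $\hat u$ with $\|\hat u-u^*\|\le2^{-b}$. It uses $(n+b)^{O(1)}$ value queries and bit operations, and*

$$O\big(n^{3/2}\,b\log^7(n+b)\big)$$

*bits of memory. The exponent and the constants are absolute. Each coordinate of a query, and each answer, has $O(b)$ bits.*

*Proof.* Condition (21) holds initially. Assume that it holds at the start of a stage. Step 1 gives

$$\tfrac12(\lambda-f^*)\le\lambda'-f^*\le\tfrac34(\lambda-f^*). \tag{23}$$

By convexity, $(K(\lambda)+\hat u)/2\subset K(\lambda')\subset K(\lambda)$. Thus Lemma 3 applies with $R=2R_0$.

Since $\Pi(I)\le1$, Theorem 1 shows that the final matrix $H$ of Step 3 satisfies $E\,\Pi(H)\le3\nu^3\sigma$. By (8) and Markov's inequality, with probability $1-O(\nu^{-2})$,

$$\beta^2\operatorname{tr}H^{-1}\le\Pi(H)\le3\nu^5\sigma\le\beta^2/2.$$

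Hence $H\succeq2I$. The chain rule gives $A^TG'A=2(H-I)$, so in exact arithmetic

$$2I\preceq A^TG'A\preceq4mZ\,I. \tag{24}$$

We next account for finite precision. By (23), all levels satisfy $\lambda-f^*\ge2^{-11(b+1)}$. The bounds $2^{O(b)}$ of Section 2 therefore hold with the same constants in every stage.

Couple the exact Subspace Steps with their execution to $Cb$ binary digits. Except with negligible probability, all Gaussian numbers drawn are at most $2^b$ in modulus. The inverse of the primitive used for sampling $\theta$ is $1$-Lipschitz, and $M$ is $2^{O(b)}$-Lipschitz. As long as the acceptance decisions agree, the points, weights and tested traces thus differ by at most $2^{-(C-O(1))b}$.

Each threshold $\xi$ is uniform, so a decision differs with probability at most of this order. There are polynomially many decisions, and $\nu\le2^{b+1}$. For a sufficiently large constant $C$, all decisions agree with probability $1-O(\nu^{-2})$. By (24), the matrix defined by the rounded record then satisfies

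$$I\preceq A^TG'A\preceq5mZ\,I.$$

The frame has ratio $\nu^5$, so (21) holds for the next stage.

The total failure probability is $O(b\nu^{-2})$, including failures in the evaluation of available quantities. This is at most $1/3$. On success, (23) and $\lambda_0-f^*\le2^{b+2}$ give $f(\hat u)-f^*\le2^{-3b-1}$ at the end. Strong convexity yields $\|\hat u-u^*\|\le2^{-b}$.

For the running time, note that (22) refers only to the new record and to $f$. It does not refer to $A$ or to any earlier metric. Hence an entry of $G'$ costs a fixed polynomial number of operations, whatever the stage. Within a stage, the procedures of Section 2 are nested to a bounded depth. Each stage therefore takes $\nu^{O(1)}$ operations.

A record consists of $O(\log\nu)$ matrices of size $n\times k$, at most $m=O(n\log\nu)$ coefficient vectors of length $k$ with their weights and indices, and $O(n)$ further numbers. Each number has $O(b)$ bits. At most two records are present at any time. The matrix $H$ is recomputed from the accepted points and inverted by Lemma 1. The memory is thus

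$$O(nkb\log\nu)=O(n^{3/2}b\log^7\nu).$$

A run that exceeds these bounds after a failure is stopped. □

Repeating the method and retaining the best value reduces the failure probability geometrically, without increasing the order of the memory. Since approximate values suffice, the method can also be nested in itself.

**Corollary 1.** *Let $u=(x,y)\in R^n$, and let $\mathcal L(x,y)$ be convex in $x$ and concave in $y$ on $R^n$. Suppose that its value, gradient and Hessian at $0$, and the Lipschitz constant of its Hessian, are bounded by $\Lambda\ge2$. Let $\Omega=\Omega_x\times\Omega_y\subset B$, where each factor is a product of Euclidean balls, for example a box. Let $\varepsilon\in(0,1)$ and $b=\lceil\log_2(n\Lambda/\varepsilon)\rceil$, and suppose that the centers and radii are given by $O(b)$-bit numbers.*

*Put $F=(\nabla_x\mathcal L,-\nabla_y\mathcal L)$. From an oracle for the values of $\mathcal L$ one can find, with probability at least $2/3$, a point $v\in\Omega$ with*

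$$F(v)^T(u-v)\ge-\varepsilon,\qquad\forall u\in\Omega,$$

*using $(n+b)^{O(1)}$ queries and operations and $O(n^{3/2}b\log^7(n+b))$ bits. If $y$ is absent, then $v$ minimizes $\mathcal L$ on $\Omega$ to within $\varepsilon$.*

*Proof.* Let $Q_x(x)$ and $Q_y(y)$ be the sums of the cubed distances of the blocks of variables to their balls. These functions are convex and have Lipschitz Hessians. For $\delta=2^{-Cb}$, put

$$\mathcal L_\delta=\mathcal L+\delta\|x\|^2-\delta\|y\|^2+\delta^{-1}(Q_x-Q_y),\qquad h(x)=\max_y\mathcal L_\delta(x,y).$$

The saddle point $\bar u$ of $\mathcal L_\delta$ has norm $2^{O(b)}$. For $\|x\|\le2^{O(b)}$, the maximizer $y(x)$ has norm and Lipschitz constant $2^{O(b)}$, and

$$\nabla^2h=\nabla^2_{xx}\mathcal L_\delta-\nabla^2_{xy}\mathcal L_\delta\,(\nabla^2_{yy}\mathcal L_\delta)^{-1}\,\nabla^2_{yx}\mathcal L_\delta .$$

After rescaling, both $-\mathcal L_\delta(x,\cdot)$ and $h$ satisfy the assumptions of Theorem 2 with $O(b)$ in place of $b$. Applying that theorem to the former, with $O(b)$ repetitions, provides a value oracle for $h$. Applying it to $h$, and maximizing once more in $y$, gives $\bar u$ to any accuracy $2^{-O(b)}$.

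Let $v=P_\Omega(\bar u)$, $d=\|\bar u-v\|$, and $\xi=\delta^{-1}\nabla(Q_x+Q_y)(\bar u)$. Then $\xi$ is an outer normal to $\Omega$ at $v$, and $F(\bar u)+2\delta\bar u+\xi=0$. Monotonicity gives

$$\frac{3d^3}{\delta\sqrt n}\le\xi^T(\bar u-v)\le\|F(v)+2\delta v\|\,d\le(3\Lambda+2)d.$$

In particular $d\le1$ for large $C$. The mapping $F$ is $3\Lambda$-Lipschitz on $2B$, so for $u\in\Omega$,

$$F(v)^T(v-u)\le2\|F(v)+\xi\|\le2(3\Lambda d+4\delta)\le\varepsilon/2.$$

A sufficiently accurate feasible approximation of $v$ has the required property. □

## 5. Relationship to Some Existing Methods

The inner iteration (3), when used in Step 1, is a contraction in the norm $\|\cdot\|_G$ along $-G^{-1}\nabla f$. In this respect the method follows [5]. The new element is the representation (22), together with Theorem 1, which shows that a short record always exists and can be found.

For the class (2), gradient methods and extragradient methods store $O(n)$ numbers, but their guarantees are polynomial in the condition number and hence exponential in $b$. The global guarantees of accelerated second-order methods [11] are also exponential in $b$. Cutting plane methods [14] need about $nb$ gradient queries and store about $n^2$ numbers.

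The closest published upper bound known to us is that of Blanchard, Zhang and Jaillet [2], which does not require smoothness. By splitting the variables into $j$ blocks, they use $O(n^2b/j)$ bits and $(Cnb/j)^j$ queries. For $b$ polynomial in $n$, a polynomial number of queries thus saves only a constant factor of memory. Theorem 2 saves a factor $\sqrt n$, up to logarithms, under the additional assumption of a Lipschitz Hessian.

Lower bounds for Lipschitz convex functions were proved by Marsden, Sharan, Sidford and Valiant [9] and by Chen and Peng [3]. Menart, Nikolov and Shamir [10] show that $M$ bits force about $n^2/\sqrt M$ queries, up to logarithms. All these bounds are polynomial in $n$. For feasibility problems with an arbitrary separation oracle, Blanchard [1] and Yu and Blanchard [16] obtain superpolynomial lower bounds in various ranges of memory and accuracy. Theorem 2 rules out such a bound for the class (2) at memory about $n^{3/2}b$, even when $2^b$ is superpolynomial in $n$.

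Several ingredients have earlier sources.

- Liu, Nguyen and Yang [8] solve ill-conditioned linear systems in linear space. Lemma 1 is an elementary and slower version.
- Rounding with a random shift to make recomputation consistent follows Saks and Zhou [13].
- The acceptance rule and its determinant bound are as in online row sampling [4].
- The use of harmonic expansions and hypercontractivity to study sampling by random subspaces goes back to Klartag and Regev [7].

The result has three limitations. First, the exponent in the running time is very large, so the method is not proposed for computation. Second, the Lipschitz Hessian is needed to evaluate (22) accurately by finite differences, and the question of [15] for arbitrary nonsmooth functions is not settled here. Third, we use function values, convex level sets and symmetric Hessians, so the proof does not apply to a general monotone mapping in (1). We also do not know whether the exponent $3/2$ can be lowered.
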